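\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Eopt}{E_{opt}}

\title{Robust Linear Regression: Early-stopping, Linearity, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the robustness of early-stopped gradient-descent (GD) in linear regression. Scetbon and Dohmatob proved that, under Euclidean attacks of strength $r$, the best adversarial risk along the GD path is at most $1.6862$ times the optimum, and equals the optimum when $r$ is small or large. Their proof goes through ridge regression. It relies on an earlier characterization of the most robust model and on an inequality obtained by numerical maximization. We give a short, self-contained proof which needs neither. Since GD is linear in the generative model, the triangle inequality reduces the comparison with all models to a comparison with two trivial ones, and each of these is a standard energy estimate. The proof also gives more: the stopping time $1/r^2$, which does not depend on the data distribution, always achieves the factor $3/(1+\sqrt{2/\pi})\approx 1.6686$.
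\end{abstract}

\section{Introduction}
An accurate predictor can perform badly once an adversary is allowed to move its inputs slightly \citep{szegedy}. One remedy is to train against the adversary \citep{madry}. A cheaper one is to train as usual and stop early. Linear regression is a setting in which the value of the second remedy can be measured precisely.

\citet{SD} showed that early-stopping is nearly as good as any other method against Euclidean attacks. Their main result (Proposition 4.2 of their paper) says that gradient-descent (GD) comes within a factor $\beta=1.6862$ of the optimal adversarial risk, and loses nothing outside an explicit interval of attack strengths. To prove it, they take the most robust model, which is known to be a ridge estimator, and compare GD with it in each eigendirection of the covariance matrix.

In this paper, we prove their theorem without finding the most robust model. Given any competitor $u$, we split the generative model as $w_0=(w_0-u)+u$ and run GD on each piece. On the first piece, GD does nearly as well as learning nothing. On the second, it does nearly as well as learning everything. Adding the two pieces shows that GD does nearly as well as $u$.

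\subsection{Summary of main contributions}

\noindent-- \textbf{A short proof for gradient-descent (GD).}
Theorem~\ref{thm:main} contains the full statement of Scetbon and Dohmatob, including both regimes of exact optimality. Its proof uses the Cauchy--Schwarz inequality, the triangle inequality and $e^x\ge 1+x$. No result from the literature is assumed.

\medskip\noindent-- \textbf{An explicit stopping time.}
The original proof stops at a time given by a fixed-point equation involving the generative model and the covariance matrix. Ours stops at $t=1/r^2$, where $r$ is the attack strength, and gives a slightly smaller constant.

\medskip\noindent-- \textbf{Other norms.}
Their guarantees for the adapted scheme GD+ under Mahalanobis and general attacks follow by a change of variables (Corollary~\ref{cor:general}). We also prove their two other theorems on GD+ in a few lines each, removing a factor $1.1124$ from both (Propositions~\ref{prop:white} and~\ref{prop:lp}).

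\subsection{Related Work}
\citet[Proposition 1]{Xing} analyze the convexity and the stationary points of the adversarial risk under Euclidean attacks. They show that its minimizer is a ridge estimator, give an equation for the ridge parameter, and find the two thresholds which appear in Theorem~\ref{thm:main}. \citet{AKT} compare gradient flow at time $t$ with ridge regression at parameter $1/t$. The constant $\beta\approx 1.2985^2$ comes from their Lemma~7, namely $1-e^{-x}\le 1.2985\,x/(1+x)$ for $x\ge0$, which they obtain by numerical maximization.

Two later works give short arguments with larger constants. \citet{DS} show that ridge regression with parameter $r^2$ is optimally robust up to an absolute constant, so the scale of our stopping time is already present in their work. However, the quadratic proxy they minimize can differ from the adversarial risk by a factor $1+\sqrt{2/\pi}\approx1.80$, which exceeds $\beta$ even before one passes from ridge to GD. \citet[Corollary 1]{Paik} compare GD with an arbitrary reference point for any smooth convex loss, at the price of a factor $4$ in the ridge penalty.

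Our tools are classical. The splitting argument is the usual way of estimating Peetre's $K$-functional by a semigroup \citep{BB,BL}. See \citet{Andreev} for interpolation arguments applied to Tikhonov regularization and Landweber iteration. The two estimates in Lemma~\ref{lm:energy} are of a standard kind for gradient flows \citep{Brezis}. Our contribution is to observe that these tools suffice to prove the robustness theorem at full strength.

The closest work is that of \citet{SD}, whose proof combines the results of \citet{Xing} and \citet{AKT} quoted above. The setting, the proxy of Section~\ref{sec:proxy}, the scheme GD+ and the change of variables in Corollary~\ref{cor:general} are taken from their paper, and we reprove whatever we use. We do not revisit their counterexamples or their finite-sample analysis.

\subsection{Outline of Manuscript}
Sections~\ref{sec:prelim} and~\ref{sec:proxy} introduce the adversarial risk and its proxy. Section~\ref{sec:gd} states the main theorem and explains the argument, and Section~\ref{sec:gdplus} treats GD+. The complete proof of the main theorem is in Appendices~\ref{app:prelim} and~\ref{app:gd}. Appendix~\ref{app:gdplus} concerns GD+ only.

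\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations.}
For a positive-definite matrix $S$, we write $\|v\|_S:=\sqrt{v^\top Sv}$. The dual of a norm $\|\cdot\|$ is $\|w\|_\star:=\sup_{\|\delta\|\le1}\delta^\top w$. We use the constants
\[
c_0:=\sqrt{2/\pi},\qquad \alpha:=\frac{2}{1+c_0}\approx1.1124,\qquad
\gamma:=\frac32\,\alpha\approx1.6686 .
\]
Since $c_0>0.78$, we have $\gamma<3/1.78<1.6862=\beta$.

\subsection{Problem Setup}
The features are $x\sim N(0,\Sigma)$, where $\Sigma$ is a positive-definite $d\times d$ matrix, and the regression function is $x\mapsto x^\top w_0$. As in the theorem of \citet{SD}, we work in the population regime. We assume that the generative model $w_0$ is nonzero, since otherwise GD stays at $0$ and has zero risk.

\subsection{Adversarial Risk}
Fix a norm $\|\cdot\|$ for the attacker and a strength $r\ge0$. The adversarial risk of $w\in\R^d$ and its optimal value are
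\[
E(w):=\mathbb E_x\Big[\sup_{\|\delta\|\le r}\big((x+\delta)^\top w-x^\top w_0\big)^2\Big],
\qquad \Eopt:=\inf_{w\in\R^d}E(w).
\]
The following formula is well known \citep{Xing,SD}.

\begin{lemma}\label{lm:formula}
With $a:=\|w-w_0\|_\Sigma$ and $b:=r\|w\|_\star$, one has $E(w)=a^2+b^2+2c_0ab$.
\end{lemma}

In particular, $E$ is continuous in $w$. As a function of $(a,b)$, it is non-decreasing in each variable and homogeneous of degree two.

\section{A Proxy for the Risk}\label{sec:proxy}
Following \citet{SD}, we replace $c_0$ by $1$ and set
\[
\widetilde E(w):=\big(\|w-w_0\|_\Sigma+r\|w\|_\star\big)^2 .
\]

\begin{lemma}\label{lm:proxy}
Every $w\in\R^d$ satisfies $E(w)\le\widetilde E(w)\le\alpha E(w)$.
\end{lemma}

The square root of $\widetilde E$ is a sum of two norms, which is the form in which we will apply the triangle inequality.

\section{Gradient-Descent under Euclidean Attacks}\label{sec:gd}
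In this section $\|\cdot\|=\|\cdot\|_\star=\|\cdot\|_2$. As in \citet{SD}, GD means the gradient flow $\dot w=-\Sigma(w-w_0)$ started at $0$, that is
\[
w(t):=w_0-e^{-t\Sigma}w_0,\qquad t\ge0 .
\]

\subsection{Main Result: Stopping at Time $1/r^2$}
Define the thresholds
\[
r_-:=\frac{c_0\|w_0\|_2}{\|w_0\|_{\Sigma^{-1}}},\qquad
r_+:=\frac{\|w_0\|_{\Sigma^2}}{c_0\|w_0\|_\Sigma}.
\]

\begin{theorem}\label{thm:main}
Under Euclidean attacks, GD has the following guarantees.
\begin{itemize}
\item[(i)] For every $r>0$, one has $E\big(w(1/r^2)\big)\le\gamma\,\Eopt$.
\item[(ii)] If $0\le r\le r_-$ or $r\ge r_+$, then $\inf_{t\ge0}E(w(t))=\Eopt$.
\end{itemize}
\end{theorem}

Part (ii) is the first assertion of \citet[Proposition 4.2]{SD}. Their second assertion is that $\inf_{t\ge0}E(w(t))\le\beta\Eopt$ for $r_-<r<r_+$. It follows from part (i), because $\gamma<\beta$.

\subsection{The Argument: Two Competitors Suffice}
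Suppose that GD is run until time $1/r^2$ with a vector $v$ in place of $w_0$. With $P:=e^{-\Sigma/r^2}$, it returns $v-Pv$, and the square root of its proxy risk is
\begin{equation}\label{eq:N}
N(v):=\|Pv\|_\Sigma+r\|v-Pv\|_2 .
\end{equation}
The corresponding quantity is $\|v\|_\Sigma$ for the null model, and $r\|v\|_2$ for the model $v$ itself. GD is competitive with both.

\begin{lemma}\label{lm:energy}
For every $r>0$ and $v\in\R^d$, one has
$N(v)\le\sqrt{3/2}\,\min\big(\|v\|_\Sigma,\ r\|v\|_2\big)$.
\end{lemma}

Because the stopping time does not depend on $v$, the function $N$ satisfies the triangle inequality. Thus $N(w_0)\le N(w_0-u)+N(u)$ for every $u$. Applying the first bound of the lemma to $w_0-u$ and the second to $u$ gives $N(w_0)^2\le\frac32\widetilde E(u)$, and part (i) follows from Lemma~\ref{lm:proxy}. Part (ii) comes from the same splitting of $w_0$, by taking inner products with $w_0$ and with $\Sigma w_0$.

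\section{Other Norms: The Adapted Scheme GD+}\label{sec:gdplus}
Now let $\|\cdot\|$ be any norm. Given an invertible matrix $M$, the scheme GD+ of \citet{SD} runs GD on the features $Mx$. Expressed in the original coordinates, its predictor is
\[
w_M(t):=M^\top\big(I_d-e^{-tM\Sigma M^\top}\big)M^{-\top}w_0 .
\]
It tends to $w_0$ as $t\to\infty$, so $\inf_tE(w_M(t))=\Eopt=0$ when $r=0$. We therefore take $r>0$.

\subsection{Mahalanobis and General Attacks}
Let $m_-$ and $m_+$ be the minimum and the maximum of $\|M^{-\top}u\|_2/\|u\|_\star$ over $u\ne0$, and put $\kappa:=m_+/m_-$.

\begin{cor}\label{cor:general}
At time $t=m_-^2/r^2$, one has $E(w_M(t))\le\gamma\kappa^2\Eopt$. In particular, if $\|\cdot\|=\|\cdot\|_B$ and $M=B^{1/2}$ for a positive-definite matrix $B$, then $E(w_M(1/r^2))\le\gamma\Eopt$.
\end{cor}

This gives Propositions 5.1 and 5.2 of \citet{SD}, with $\gamma$ in place of $\beta$ and with explicit stopping times.

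\subsection{Whitening and $\ell_p$-norm Attacks}
In the two remaining cases, any competitor can be moved directly into the closure of the set of GD+ predictors, and no proxy is needed.

\begin{prop}\label{prop:white}
Suppose that a subgradient $g$ of $\|\cdot\|_\star$ at $w_0$ satisfies
$\|g\|\,\|w_0\|_\star\ge c\,\|g\|_{\Sigma^{-1}}\|w_0\|_\Sigma$ for some $c>0$. Then, with $M=\Sigma^{-1/2}$,
\[
\inf_{t\ge0}E(w_M(t))\le\max(1,c^{-2})\,\Eopt .
\]
\end{prop}

\begin{prop}\label{prop:lp}
Suppose that $\Sigma$ is diagonal and $\|\cdot\|=\|\cdot\|_p$ with $p\in[1,\infty]$. Then
$\inf_{M,\,t\ge0}E(w_M(t))=\Eopt$, where $M$ ranges over the positive-definite diagonal matrices.
\end{prop}

These are the theorems of Sections 5.2 and 5.3 of \citet{SD}, each without its factor $\alpha$. (The first is printed there with $M=\Sigma^{-1}$, but its proof and the surrounding text concern the path given by $M=\Sigma^{-1/2}$.)

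\section{Concluding Remarks}
The near-optimal robustness of early-stopped GD rests on two facts. Its output is linear in the generative model, and at time $1/r^2$ it is competitive with both the null model and the generative model. Any method which has these two properties for all generative models is near-optimal, by the same argument. We have chosen the constants for the sake of a short proof and do not claim that $\gamma$ is sharp.

\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Preliminaries}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lm:formula}: Formula for the Risk}
\begin{proof}
As $\delta$ ranges over the ball $\|\delta\|\le r$, the number $\delta^\top w$ ranges over $[-b,b]$. Hence $E(w)=\mathbb E\big[(|Z|+b)^2\big]$, where $Z:=x^\top(w-w_0)\sim N(0,a^2)$. Expand the square, using $\mathbb EZ^2=a^2$ and $\mathbb E|Z|=c_0a$.
\end{proof}

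\subsection{Proof of Lemma~\ref{lm:proxy}: Accuracy of the Proxy}
\begin{proof}
The first inequality holds because $c_0\le1$. The second holds because
\[
2E(w)-(1+c_0)(a+b)^2=(1-c_0)(a-b)^2\ge0 .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:gd}: Gradient-Descent under Euclidean Attacks}\label{app:gd}

\subsection{Proof of Lemma~\ref{lm:energy}: GD against the Two Trivial Models}
\begin{proof}
Put $t:=1/r^2$, $z_s:=e^{-s\Sigma}v$ and $y:=v-z_t$. Then $N(v)=A+B$, where $A:=\|z_t\|_\Sigma$ and $B:=r\|y\|_2$.

First, $y=\int_0^t\Sigma z_s\,ds$ and $\frac{d}{ds}\|z_s\|_\Sigma^2=-2\|\Sigma z_s\|_2^2$. By Cauchy--Schwarz and $r^2t=1$,
\begin{equation}\label{eq:one}
2B^2\le2\int_0^t\|\Sigma z_s\|_2^2\,ds=\|v\|_\Sigma^2-A^2 .
\end{equation}
Second, $y=(e^{t\Sigma}-I_d)z_t$ and $e^{t\Sigma}-I_d\succeq t\Sigma$, so $y^\top z_t\ge tA^2$. Expanding the square of $v=y+z_t$ gives
\begin{equation}\label{eq:two}
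r^2\|v\|_2^2\ge r^2\|y\|_2^2+2r^2y^\top z_t\ge B^2+2A^2 .
\end{equation}
By Cauchy--Schwarz, $(A+B)^2$ is at most $(1+\frac12)(A^2+2B^2)$, and also at most $(1+\frac12)(B^2+2A^2)$. The lemma now follows from \eqref{eq:one} and \eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Near-optimality of Early-stopped GD}
\begin{proof}
Fix any $u\in\R^d$, and put $a:=\|u-w_0\|_\Sigma$ and $b:=r\|u\|_2$. In each case we write $w_0=(w_0-u)+u$.

\medskip\noindent\textbf{Part (i).}
The function $N$ in \eqref{eq:N} is a sum of norms of linear maps, so it is subadditive. Also $\widetilde E(w(1/r^2))=N(w_0)^2$. By Lemmas~\ref{lm:proxy} and~\ref{lm:energy},
\[
E\big(w(1/r^2)\big)\le N(w_0)^2\le\big(N(w_0-u)+N(u)\big)^2\le\tfrac32(a+b)^2\le\gamma E(u).
\]
Take the infimum over $u$.

\medskip\noindent\textbf{Part (ii), weak attacks.}
Let $r\le r_-$. By Cauchy--Schwarz,
\[
\|w_0\|_2^2=w_0^\top(w_0-u)+w_0^\top u\le\|w_0\|_{\Sigma^{-1}}\,a+\|w_0\|_2\|u\|_2 .
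\]
Multiplying by $r/\|w_0\|_2$ gives $r\|w_0\|_2\le c_0a+b$. By Lemma~\ref{lm:formula} and $c_0\le1$,
\[
E(w_0)=r^2\|w_0\|_2^2\le(c_0a+b)^2\le E(u).
\]
Hence $\Eopt=E(w_0)=\lim_{t\to\infty}E(w(t))$.

\medskip\noindent\textbf{Part (ii), strong attacks.}
Let $r\ge r_+$. In the same way,
\[
\|w_0\|_\Sigma^2=w_0^\top\Sigma(w_0-u)+w_0^\top\Sigma u\le\|w_0\|_\Sigma\,a+\|w_0\|_{\Sigma^2}\|u\|_2 .
\]
Dividing by $\|w_0\|_\Sigma$ gives $\|w_0\|_\Sigma\le a+c_0b$, and so
\[
E(0)=\|w_0\|_\Sigma^2\le(a+c_0b)^2\le E(u).
\]
Hence $\Eopt=E(0)=E(w(0))$.
\end{proof}

\section{Proofs for Section~\ref{sec:gdplus}: The Adapted Scheme GD+}\label{app:gdplus}

\subsection{Proof of Corollary~\ref{cor:general}: Mahalanobis and General Attacks}
\begin{proof}
Write $u':=M^{-\top}u$ and $\Sigma':=M\Sigma M^\top$. Let $E'$ be the adversarial risk for the covariance matrix $\Sigma'$, the generative model $w_0'$ and Euclidean attacks of strength $\rho:=r/m_-$. For every $u$,
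\[
\|u'-w_0'\|_{\Sigma'}=\|u-w_0\|_\Sigma,\qquad
r\|u\|_\star\le\rho\|u'\|_2\le\kappa r\|u\|_\star .
\]
By Lemma~\ref{lm:formula}, $E(u)\le E'(u')\le\kappa^2E(u)$. Moreover, $M^{-\top}w_M(t)$ is the GD path of the transformed problem. Theorem~\ref{thm:main}(i), at $t=1/\rho^2$, therefore gives
\[
E(w_M(t))\le E'\big(M^{-\top}w_M(t)\big)\le\gamma\inf E'\le\gamma\kappa^2\Eopt .
\]
The dual of $\|\cdot\|_B$ is $\|B^{-1/2}\cdot\|_2$, so $m_-=m_+=1$ in the Mahalanobis case.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:white}: Whitening}
\begin{proof}
Here $w_M(t)=(1-e^{-t})w_0$, so the closure of the path is $\{\theta w_0:0\le\theta\le1\}$. Given $u$, choose $\theta:=\min(1,\|u\|_\star/\|w_0\|_\star)$, so that $\|\theta w_0\|_\star\le\|u\|_\star$. If $\theta<1$, the subgradient inequality and Cauchy--Schwarz give
\[
(1-\theta)\|w_0\|_\star=\|w_0\|_\star-\|u\|_\star\le g^\top(w_0-u)\le\|g\|_{\Sigma^{-1}}\|u-w_0\|_\Sigma .
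\]
A subgradient of $\|\cdot\|_\star$ has $\|g\|\le1$, so the hypothesis gives $\|g\|_{\Sigma^{-1}}\le\|w_0\|_\star/(c\|w_0\|_\Sigma)$. Therefore $\|\theta w_0-w_0\|_\Sigma\le\|u-w_0\|_\Sigma/c$, which also holds if $\theta=1$. By Lemma~\ref{lm:formula}, $E(\theta w_0)\le\max(1,c^{-2})E(u)$. We conclude by continuity of $E$, taking the infimum over $u$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lp}: $\ell_p$-norm Attacks}
\begin{proof}
For diagonal $M$, the $j$th coordinate of $w_M(1)$ is $\big(1-e^{-M_{jj}^2\Sigma_{jj}}\big)(w_0)_j$. As $M$ varies, these vectors are dense in the box $Q$ of vectors whose $j$th coordinate lies between $0$ and $(w_0)_j$ for every $j$.

Given $u$, move each coordinate $u_j$ to the nearest point between $0$ and $(w_0)_j$. This increases neither $|u_j|$ nor $|u_j-(w_0)_j|$. Since $\|\cdot\|_\star$ is an $\ell_q$-norm and $\Sigma$ is diagonal, it increases neither $\|u\|_\star$ nor $\|u-w_0\|_\Sigma$. By Lemma~\ref{lm:formula}, $\inf_QE=\Eopt$, and we conclude by continuity of $E$.
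\end{proof}

\end{document}
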